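# Law of the Logarithm and Strong Consistency of Model Selection in Poisson Regression with Exogenous Stochastic Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Poisson regression when the true linear predictor is integrated of order $d>1/2$ and at least one regressor is redundant. The regressors are strictly exogenous. They form a linear process whose i.i.d. innovations have a bounded density and moments of all orders, and whose coefficients satisfy regularity conditions met by ARIMA and fractional ARIMA models. The maximum likelihood estimator converges faster than any power of $n$. The law of the iterated logarithm is replaced by a law of the single logarithm, with constant $\min(d-\frac12,1)$. For a unit root ($d=1$) we find the limit law of the slope estimator. We also prove for $d=1$ that a positive, nondecreasing, polynomially bounded penalty $c_n$ per parameter is strongly consistent if and only if $\sum_n (nc_n)^{-1/2}e^{-c_n}\log(2+c_n)<\infty$. In this class of models BIC is therefore strongly consistent exactly when $d<1$, whereas the stochastic complexity criterion is strongly consistent for every $d>1/2$.

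**2020 Mathematics Subject Classifications:** 62F12, 62J12, 62M10, 60F15

**Key Words and Phrases:** Poisson regression; Integrated regressors; Integral test; Model selection; Stochastic complexity; Strong consistency

## 1. Introduction

A basic question about an information criterion is how large its penalty must be for the right model to be chosen from some sample size onwards. For Poisson regression, Qian [21] showed that any order strictly between $\log\log n$ and $n$ suffices. He deduced that both BIC [24] and the stochastic complexity criterion (SCC) [22, 23] are strongly consistent. Yang, Song and Zhang [26] extended this to other links and to weakly dependent responses. Both papers assume that the Fisher information is of order $n$. This excludes stochastic trends, which are common in econometric data.

For linear models with nonstationary regressors, strong consistency of model selection was studied by Pötscher [20] and Wei [25], and Wei advocated a penalty built from the information matrix. For nonlinear models, Park and Phillips developed the limit theory of binary choice [18] and of integrable and asymptotically homogeneous regression functions [19] with integrated regressors. The exponential function belongs to neither class. Sums of exponentials of an integrated process are considered in [16, 17], and model selection for count time series in [7]. We know of no earlier limit theory for Poisson regression with an integrated predictor, nor of an exact penalty condition in a nonlinear regression with a unit root.

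This paper gives both, for strictly exogenous regressors of the kind specified in Section 3. The critical penalty is $\min(d-\frac12,1)\log n$ per parameter, where $d>1/2$ is the order of integration of the predictor. At a unit root this is precisely the BIC penalty, so a first order analysis cannot decide the most important case. We settle it by a necessary and sufficient integral test, which shows that BIC overfits infinitely often. SCC remains strongly consistent. The two criteria, which behave alike in [21], are thus separated by a random walk regressor.

Section 2 describes the model and the criteria, and Section 3 states the conditions and results. The proofs are in Section 4 and the Appendix. Section 5 discusses extensions and limitations.

## 2. Model Selection with Trending Regressors

Let $x_1,x_2,\dots$ be random vectors in $\mathbb R^m$, and put $z_t=(1,x_t')'$ and $p=m+1$. Given the whole sequence $x=(x_t)$, the responses $y_t$ are independent Poisson variables with means
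$$\mu_t=e^{\eta_t},\qquad \eta_t=z_t'\beta_0=\beta_{00}+b'x_t .$$
This is what we mean by strict exogeneity. The log-likelihood, up to a constant, and the information at $\beta_0$ are
$$\ell_n(\beta)=\sum_{t\le n}\{y_tz_t'\beta-e^{z_t'\beta}\},\qquad I_n=\sum_{t\le n}\mu_tz_tz_t' .$$

A model $\alpha\subset\{1,\dots,m\}$ consists of the intercept and the regressors indexed by $\alpha$. Its maximum likelihood estimator (MLE) is $\hat\beta_n(\alpha)$. The corresponding parts of $\beta_0$, $z_t$ and $I_n$ are $\beta_0(\alpha)$, $z_t(\alpha)$ and $I_n(\alpha)$.

Let $\alpha_0=\{j:b_j\ne0\}$. We assume throughout that $\alpha_0\neq\{1,\dots,m\}$. A model is *correct* if it contains $\alpha_0$ and *wrong* otherwise. Put
$$D_n(\alpha)=\ell_n(\hat\beta_n(\alpha))-\ell_n(\hat\beta_n(\alpha_0)).$$

The criterion with penalty $c_n$ selects a minimizer of
$$-\ell_n(\hat\beta_n(\alpha))+|\alpha|\,c_n. \tag{1}$$
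AIC has $c_n=1$, the Hannan–Quinn criterion [12] has $c_n$ proportional to $\log\log n$, and BIC has $c_n=\frac12\log n$. SCC, in the form used in [21], replaces $|\alpha|c_n$ by
$$\tfrac12\log\det\hat I_n(\alpha)+\sum_{j\in\alpha}\log\big(|\hat\beta_n(\alpha)_j|+\varepsilon_0n^{-1/4}\big). \tag{2}$$
Here $\hat I_n(\alpha)$ is the information evaluated at $\hat\beta_n(\alpha)$, and $\varepsilon_0>0$ is fixed.

A criterion is *strongly consistent* if almost surely it selects $\alpha_0$ for all large $n$. It *overfits* at time $n$ if it selects a correct model other than $\alpha_0$.

## 3. Conditions and Main Results

**(C.1).** $x_t=\sum_{k=0}^{t-1}A_k\varepsilon_{t-k}$, where $A_0$ is invertible. The $\varepsilon_t$ are i.i.d. in $\mathbb R^m$ with mean zero, a bounded density and moments of all orders.

**(C.2).** For some $d>1/2$ and some matrix $A$ with $A'b\ne0$, we have $k^{1-d}A_k\to A$ and $\|A_k-A_{k-1}\|=O(k^{d-2})$.

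**(C.3).** If $d=1$, then $\sum_kk\|A_k-A\|<\infty$.

The coefficient conditions are those of vector ARIMA and fractional ARIMA processes [11] started at zero. The matrix $A$ may be singular, so some regressors may be stationary or cointegrated. The requirement $A'b\neq0$ says that the predictor $\eta_t$ is itself integrated of order $d$. Write
$$H=d-\tfrac12,\qquad \gamma=\min(H,1),\qquad M_n=\max_{t\le n}\eta_t .$$

For $d=1$ we also need the regressor process as seen from the top of the trend. Let $(\varepsilon^*_0,\varepsilon^*_{-1},\dots)$ be a copy of the innovation sequence, conditioned so that all partial sums of $b'A\varepsilon$ are positive. Let $(\varepsilon_1^*,\varepsilon_2^*,\dots)$ be an independent copy conditioned so that they are all negative. The conditioning is understood as the limit in Lemma 5. With $A_{-1}=0$, define for $l\in\mathbb Z$
$$x_0^*=0,\qquad x_l^*-x_{l-1}^*=\sum_{k\ge0}(A_k-A_{k-1})\varepsilon^*_{l-k},\qquad \pi_l=\exp\big(b'x_l^*-\max_ib'x_i^*\big).$$
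Let $\bar x^*=\sum\pi_lx_l^*/\sum\pi_l$ and $V=\sum_l\pi_l(x_l^*-\bar x^*)(x_l^*-\bar x^*)'$.

**Theorem 1.** *Assume (C.1) and (C.2).*

*(i) Almost surely $\log M_n/\log n\to H$, and all the MLEs exist for large $n$. For every correct $\alpha$,*
$$|\hat\beta_n(\alpha)-\beta_0(\alpha)|=\exp\{-(\tfrac12+o(1))M_n\}\quad a.s.$$
*Moreover $I_n(\alpha)^{1/2}(\hat\beta_n(\alpha)-\beta_0(\alpha))$ is asymptotically standard normal, and $2D_n(\alpha)$ is asymptotically $\chi^2_{|\alpha|-|\alpha_0|}$.*

*(ii) Let $d=1$ and assume (C.3). Then $V$ is almost surely finite and positive definite. The slope estimator $\hat b_n$ of the full model satisfies*
$$e^{M_n/2}(\hat b_n-b)\Rightarrow V^{-1/2}Z,$$
*where $Z$ is standard normal and independent of $V$.*

The usual Wald and likelihood ratio tests are therefore asymptotically valid. The almost sure fluctuations, however, are much larger than usual.

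**Theorem 2.** *Assume (C.1) and (C.2). For every correct $\alpha$ and every coordinate $j$ of that model,*
$$\limsup_{n\to\infty}\frac{|\hat\beta_n(\alpha)_j-\beta_{0j}|}{\sqrt{2\,(I_n(\alpha)^{-1})_{jj}\log n}}=\sqrt\gamma\quad a.s.$$
*For every correct $\alpha\ne\alpha_0$,*
$$\limsup_{n\to\infty}\frac{D_n(\alpha)}{\log n}=\gamma\quad a.s.$$

The main result locates the boundary exactly at a unit root.

**Theorem 3.** *Assume (C.1) to (C.3) with $d=1$. Let $c_n$ be deterministic, positive, nondecreasing and bounded by a polynomial in $n$. Criterion (1) is strongly consistent if*
$$\sum_{n=1}^\infty\frac{\log(2+c_n)}{\sqrt{n\,c_n}}\;e^{-c_n}<\infty. \tag{3}$$
*If the series diverges, then almost surely the criterion overfits infinitely often.*

The test does not depend on $\beta_0$, on the number of regressors or on their dynamics. For example, the penalty given for large $n$ by
$$2c_n=\log n+\log\log n+\kappa\log\log\log n$$
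is strongly consistent if and only if $\kappa>4$.

**Theorem 4.** *Assume (C.1) to (C.3).*

*(i) Let $c_n\geq 0$ be polynomially bounded. Criterion (1) is strongly consistent if $\liminf c_n/\log n>\gamma$. It almost surely overfits infinitely often if $\limsup c_n/\log n<\gamma$. The latter case includes AIC and the Hannan–Quinn criterion.*

*(ii) BIC is strongly consistent if and only if $d<1$. For every $d>1/2$ it selects $\alpha_0$ with probability tending to one.*

*(iii) SCC is strongly consistent for every $d>1/2$.*

## 4. Proof of the Results

We first reduce the likelihood ratio for one redundant regressor to an Ornstein–Uhlenbeck process, observed at the logarithms of the information about that regressor. We then count these observation times at the resolution that matters for high exceedances. This count, Lemma 6, is the main step.

Let $\mathcal F_t=\sigma(\varepsilon_1,\dots,\varepsilon_t)$ and let $\bar\Phi=1-\Phi$ be the standard normal tail. The constants $c,C>0$ may change from line to line. We write $O(n^{-\infty})$ for a term that is almost surely $o(n^{-K})$ for every $K$. Let $\Gamma_s$ be the matrix with columns $x_{s+i}-x_s$, $1\le i\le m$.

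**Lemma 1.** *Assume (C.1) and (C.2).*

*(i) Let $s$ be a finite stopping time. Let the vector $v$, with $|v|\ge1$, and the scalar $a$ be $\mathcal F_s$-measurable. For $\delta>0$,*
$$P(|v'x_{s+1}-a|\le\delta\mid\mathcal F_s)\le C\sqrt\delta,\qquad P(|\det\Gamma_s|\le\delta^m\mid\mathcal F_s)\le C\sqrt\delta. \tag{4}$$

*(ii) For $1\le s\le n-m$ and $z=(1,v')'$ with $v\in\mathbb R^m$,*
$$z'I_n^{-1}z\le \frac{C\,(1+\|\Gamma_s^{-1}\|\,|v-x_s|)^2}{\min_{0\le i\le m}\mu_{s+i}}. \tag{5}$$

*(iii) Almost surely $\log M_n/\log n\to H$. Almost surely, for every $\delta>0$, all large $n$ and every eigenvalue $\lambda$ of $I_n$,*
$$\max_{t\le n}|z_t|\le n^{H+\delta},\qquad \max_{1<t\le n}|\eta_t-\eta_{t-1}|\le n^{H-\gamma+\delta},\qquad|\log\lambda-M_n|\le n^{H-\gamma+\delta}. \tag{6}$$

The proof is in the Appendix. Since $\gamma>0$, we have $\log\lambda\sim M_n$. The eigenvalue bound in (6) also holds for principal submatrices of $I_n$ and for their Schur complements, whose eigenvalues lie between the extreme eigenvalues of $I_n$.

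Like [21], we use Bohman's inequality [4]: if $Y$ is Poisson with mean $\mu$, then $P(Y\le k)\le\Phi((k+1-\mu)/\sqrt\mu)$. Our statements concern only the joint law of $(x,y)$. We may therefore take $y_t$ to be the Poisson$(\mu_t)$ quantile of $\Phi(Z_t)$, where the $Z_t$ are i.i.d. standard normal and independent of $x$.

Put $e_t=y_t-\mu_t-\sqrt{\mu_t}Z_t$. Bohman's inequality gives $e_t\ge-1$. Since $e_t$ has conditional mean zero,
$$E(|e_t|\mid x)\le2. \tag{7}$$
Let $G_n(\alpha)=\sum_{t\le n}\sqrt{\mu_t}Z_tz_t(\alpha)$, and write $G_n$ for the full model.

**Lemma 2.** *Assume (C.1) and (C.2). Almost surely all the MLEs exist for large $n$. For correct $\alpha$,*
$$I_n(\alpha)^{1/2}(\hat\beta_n(\alpha)-\beta_0(\alpha))=I_n(\alpha)^{-1/2}G_n(\alpha)+O(n^{-\infty}), \tag{8}$$
$$\ell_n(\hat\beta_n(\alpha))-\ell_n(\beta_0)=\tfrac12|I_n(\alpha)^{-1/2}G_n(\alpha)|^2+O(n^{-\infty}). \tag{9}$$
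*Almost surely, for large $n$, every $\beta$ in a wrong model satisfies*
$$\ell_n(\beta)-\ell_n(\beta_0)\le-e^{M_n/3}|\beta-\beta_0|. \tag{10}$$

*Proof.* Put $|\theta|_n^2=\theta'I_n\theta$ and $\xi_n=\max_{t\le n}|z_t|/\sqrt{\lambda_{\min}(I_n)}$. Then $|z_t'\theta|\le\xi_n|\theta|_n$, and $\xi_n=O(n^{-\infty})$ by Lemma 1.

By (7) and the Borel–Cantelli lemma, $\sum_{t\le n}|e_t|\le n^4$ for large $n$. Also $|I_n^{-1/2}G_n|^2\le\sum_{t\le n}Z_t^2\le2n$ for large $n$. Taylor's formula gives, uniformly over $|\theta|_n\le n$,
$$\big|\ell_n(\beta_0+\theta)-\ell_n(\beta_0)-\theta'G_n+\tfrac12|\theta|_n^2\big|\le\xi_n(n^5+n^3)=O(n^{-\infty}).$$

On the sphere $|\theta|_n=n$ the log-likelihood difference is thus at most $-n$. By concavity it is at most $-|\theta|_n$ outside the sphere. This proves existence. It also proves (10), because $|\beta-\beta_0|\ge\min_{j\in\alpha_0}|b_j|$ in a wrong model.

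In a correct model, both the likelihood and its quadratic approximation are maximized inside the ball. Comparing the maxima gives (9), and strong concavity of the quadratic gives (8). ∎

Since $e^{M_n/3}$ exceeds every power of $n$, (10) shows that a polynomially bounded penalty eventually selects no wrong model.

Now split $z_t(\alpha)$ into two subvectors $u_t$ and $v_t$, with $v_t$ of dimension $q$. For $n\ge p$ let $K_n$ be the coefficient matrix of the least squares regression of $v_t$ on $u_t$, $t\le n$, with weights $\mu_t$. Put
$$J_n=\sum_{t\le n}\mu_t(v_t-K_nu_t)(v_t-K_nu_t)',\qquad B_n=\sum_{t\le n}\sqrt{\mu_t}Z_t(v_t-K_nu_t),$$
and $Q_n=B_n'J_n^{-1}B_n$. The matrix $J_n$ is a Schur complement in $I_n(\alpha)$, and the $v$-part of $I_n(\alpha)^{-1}G_n(\alpha)$ is $J_n^{-1}B_n$. If $u_t=z_t(\alpha_0)$, then (9) gives
$$2D_n(\alpha)=Q_n+O(n^{-\infty}). \tag{11}$$

The next lemma collects classical facts about recursive residuals; see [5, 15].

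**Lemma 3.** *Given $x$, the sequence $B_n$ is centred Gaussian with independent increments and covariance $J_n$. If $q=1$ and $n>p$, put*
$$w_n=v_n-K_{n-1}u_n,\qquad \rho_n=\mu_nz_n'I_{n-1}^{-1}z_n,\qquad \Delta_n=\log(J_n/J_{n-1}).$$
*Then*
$$\frac{\mu_nw_n^2}{(1+\rho_n)J_n}\le\Delta_n\le\rho_n. \tag{12}$$

*Proof.* For $n'\ge n$ the normal equations give
$$\operatorname{Cov}(B_n,B_{n'}\mid x)=\sum_{t\le n}\mu_t(v_t-K_nu_t)(v_t-K_{n'}u_t)'=J_n .$$
This proves the first claim.

Let $I^u_n=\sum_{t\le n}\mu_tu_tu_t'$. The updating formula for a residual sum of squares is
$$J_n-J_{n-1}=\frac{\mu_nw_n^2}{1+\mu_nu_n'(I_{n-1}^u)^{-1}u_n}.$$
Deleting coordinates cannot increase $z_n'I_{n-1}^{-1}z_n$, and $\Delta_n\ge1-J_{n-1}/J_n$. The lower bound follows.

Finally, $J_n=\det I_n(\alpha)/\det I_n^u$, and $\det I_n^u$ is nondecreasing. Hence $J_n/J_{n-1}\le\det I_n(\alpha)/\det I_{n-1}(\alpha)\le1+\rho_n$. ∎

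For $q=1$ and given $x$, the sequence $Q_n$ therefore has the law of $X(a_n)^2$. Here $a_n=\log J_n$ and $X(a)=e^{-a/2}W(e^a)$, with $W$ a Brownian motion. Define
$$F(N,k)=\sum_{p<n\le N}\min(1,k\Delta_n).$$
For a nondecreasing sequence $c_n\to\infty$, let $N_k$ be the number of $n$ with $c_n<k+1$.

**Lemma 4.** *Let $(a_n)_{n\geq p}$ be deterministic and nondecreasing, with increments $\Delta_n$. For each real $s$, the probability that $X(a_n)^2>2c_n+s$ infinitely often is $0$ or $1$ according as*
$$\sum_kk^{-1/2}e^{-k}F(N_k,k) \tag{13}$$
*converges or diverges.*

Tests of this kind go back to Feller [9]. The Appendix proves the form needed here.

**Lemma 5.** *Let $R_l$ be a random walk from zero whose steps have a continuous law, mean zero and finite variance. For $l\ge1$ and $y\ge0$,*
$$P(R_1,\dots,R_l>0)\ge\frac c{\sqrt l},\qquad P\big(\min_{s\le l}R_s\ge-y\big)\le\frac{C(1+y)}{\sqrt l},$$
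$$P(R_1,\dots,R_l>0,\ R_l\le y)\le C(1+y)^2l^{-3/2}.$$
*Given $R_1,\dots,R_k>0$, the law of $(R_1,\dots,R_l)$ converges on every Borel set as $k\to\infty$. The limit is a probability law, absolutely continuous with respect to the unconditioned one.*

For the estimates see Kozlov [14] and Aïdékon and Shi [2, Section 2]. For the limit see Bertoin and Doney [3]. The limit extends to the vector innovations, because the conditioning does not change their conditional law given the steps $b'A\varepsilon_t$.

When $d=1$ we use the Beveridge–Nelson decomposition
$$\eta_t=R_t+U_t,\qquad R_t=b'A\sum_{s\le t}\varepsilon_s,\qquad U_t=\beta_{00}+\sum_{k<t}b'(A_k-A)\varepsilon_{t-k}.$$
Lemma 5 applies to $R$ and to $-R$. By (C.3) there are $g_k\ge0$ with $\sum(k+1)g_k<\infty$ such that
$$\max\{|U_t|,\ |R_t-R_{t-1}|,\ |x_t-x_{t-1}|\}\le\Lambda_t:=C+\sum_{k<t}g_k|\varepsilon_{t-k}|. \tag{14}$$

**Lemma 6.** *Assume (C.1) to (C.3) with $d=1$. Take $u_t=z_t(\alpha_0)$ and $v_t=x_{tj}$, where $j\notin\alpha_0$.*

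*(i) For all large $k$ and all $N$, $EF(N,k)\le C(\sqrt N\log k+\log^2k)$.*

*(ii) For every $\delta>0$ there is $\delta'>0$ such that, for all large $k$ and all $N\ge k$,*
$$P\big(F(N,k)\ge\delta'\sqrt N\log k\big)\ge1-\delta .$$

*Proof.* **Cycles.** Let $h$ be large. Put $\tau_0=1$, and let $\tau_{i+1}$ be the first $t>\tau_i$ with $R_t\ge R_{\tau_i}+h$. The cycle lengths $L_i=\tau_{i+1}-\tau_i$ are i.i.d. By Lemma 5,
$$P(L_i>l)\le Ch/\sqrt l. \tag{15}$$

Let $Y_i^0=\max\{|\varepsilon_t|:\tau_i<t\le\tau_{i+1}\}$, with $Y^0_{-1}=|\varepsilon_1|$ and $Y_i^0=0$ for $i<-1$. For $i\geq0$, $y\ge1$ and any $r\geq 1$,
$$P(Y_i^0>y)\le P(L_i>y^{2r})+y^{2r}P(|\varepsilon_1|>y)\le C_rhy^{-r}.$$
Hence $\|Y_i^0\|_r\le C_r\sqrt h$ for every $r$, where $\|\cdot\|_r$ is the $L^r$ norm.

Put $Y_i=\max\{\Lambda_t:\tau_i\le t\le\tau_{i+1}+m\}$. Every cycle has length at least one, so
$$Y_i\le C+\sum_kg_k\sum_{l=i-k-1}^{i+m}Y_l^0 .$$
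Minkowski's inequality gives, uniformly in $i$,
$$\|Y_i\|_r\le C_r\sqrt h\qquad\text{for every } r. \tag{16}$$
We shall also use
$$\|\Gamma_{\tau_i}^{-1}\|\le\frac{(m^2Y_i)^{m-1}}{|\det\Gamma_{\tau_i}|}. \tag{17}$$

**Part (i).** Take $h=\log k$. For $\tau_i+m<n\le\tau_{i+1}$, apply (5) to $I_{n-1}$ with $s=\tau_i$. Together with (12) and (14), this gives
$$k\Delta_n\le L_i^{-1}\exp(R_n-R_{\tau_i}+T_i),$$
where
$$T_i=C+h+\log L_i+(m+2)Y_i+2\log(1+\|\Gamma_{\tau_i}^{-1}\|L_iY_i).$$
By (4) and (15) to (17), $\|T_i\|_r\le C_rh$ for every $r$.

Let $O_i(y)$ be the number of $n\in(\tau_i,\tau_{i+1}]$ with $R_n-R_{\tau_i}\ge-y$. Then the contribution of cycle $i$ satisfies
$$f_i:=\sum_{\tau_i<n\le\tau_{i+1},\ n>p}\min(1,k\Delta_n)\le m+1+O_i(T_i).$$

Let $y\ge h$. By the central limit theorem, from any position in $R_{\tau_i}+[-y,h)$ the cycle ends within $\lceil y^2\rceil$ steps with probability at least $c$. By the strong Markov property $O_i(y)/y^2$ has a uniform geometric tail, so $\|O_i(y)\|_4\le Cy^2$. Using the sixteenth moment of $T_i$, we obtain
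$$\|O_i(T_i)\|_2\le\sum_{l\ge1}\|O_i(lh)\|_4\,P(T_i\ge(l-1)h)^{1/4}\le Ch^2 .$$

The event $\tau_i<N$ requires $\max_{t\le N}(R_t-R_1)\ge ih$. By Doob's inequality its probability is at most $CN^2/(ih)^4$ for $i\geq1$. Therefore
$$EF(N,k)\le\sum_{i\ge0}\|f_i\|_2\,P(\tau_i<N)^{1/2}\le Ch^2(1+\sqrt N/h).$$

**Part (ii).** Take $h=(\log k)/14$. Fix $\omega\in(0,1)$ and put $l_0=\lfloor\omega h^2\rfloor$. Call cycle $i$ *good* if the following hold.

- (a) $|R_t-R_{\tau_i}|<h$ for $\tau_i\le t\le\tau_i+l_0$. In particular $L_i>l_0$.
- (b) $Y_{i-r}\le(r+1)h/10$ and $L_{i-r}\le e^{(r+1)h/10}$ for $0\le r\le i$.
- (c) $\|\Gamma_{\tau_i}^{-1}\|\le e^h$, and $|w_n|\ge e^{-h}$ for $\tau_i+m<n\le\tau_i+l_0$.

By Kolmogorov's inequality, (a) fails with probability at most $C\omega$. By (15) and (16), (b) fails with probability at most
$$C\sum_{r\ge0}\{h^{-2}(r+1)^{-4}+he^{-(r+1)h/20}\}=o(1)\qquad(h\to\infty).$$
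The residual $w_n$ is an affine function of $x_n$ with $\mathcal F_{n-1}$-measurable coefficients, and the coefficient of $x_{nj}$ is one. So (4) and (17) show that (c) fails while (b) holds with probability $o(1)$. For large $k$, each cycle is thus good with probability at least $1-C\omega$.

Let cycle $i$ be good, let $\tau_i+m<n\le\tau_i+l_0$, and write $\mu^*=\exp R_{\tau_i}$. For $\tau_i\le t\le n$ we have $e^{-2h}\le\mu_t/\mu^*\le e^{2h}$. Hence (5) gives
$$\rho_n\le Ce^{4h}(1+e^hh^3)^2\le e^{7h}.$$

Since $u_t$ contains the intercept, $J_n\le\sum_{t\le n}\mu_t|x_t-x_{\tau_i}|^2$. There are at most $e^{(r+1)h/10}$ times $t\in[\tau_{i-r},\tau_{i-r+1})$, and at each of them
$$\mu_t\le\mu^*e^{-(r-1)h+(r+1)h/10},\qquad|x_t-x_{\tau_i}|\le(r+1)^2he^{(r+1)h/10}.$$
It follows that, for large $h$,
$$J_n\le\mu^*h^2e^{1.4h}\sum_{r\ge0}(r+1)^4e^{-0.6rh}\le\mu^*e^{2h}.$$
By (12),
$$\Delta_n\ge\frac{e^{-2h}e^{-2h}}{(1+e^{7h})e^{2h}}\ge e^{-14h}=\frac1k .$$
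A good cycle therefore contributes at least $l_0-m\ge\omega h^2/2$.

Finally let $\nu=\lfloor\omega\sqrt N/h\rfloor$. By (15),
$$P(\tau_\nu>N)\le\nu E\min(L_0,N)/N\le C\omega .$$
By Markov's inequality, at least half of the first $\nu$ cycles are good with probability at least $1-C\omega$. Thus $F(N,k)\ge\omega^2h\sqrt N/8$ with probability at least $1-C\omega$. Choose $\omega$ with $C\omega\le\delta$. ∎

*Proof. (Theorem 1)* (i) Given $x$, the vector $I_n(\alpha)^{-1/2}G_n(\alpha)$ is standard normal. By the Borel–Cantelli lemma its norm lies between $n^{-2}$ and $n$ for large $n$. The assertions follow from Lemma 1, (8) and (11). (Once Lemma 1 is available, asymptotic normality can also be obtained from the general theory in [8].)

(ii) Take $u_t=1$ and $v_t=x_t$. By (8),
$$\hat b_n-b=J_n^{-1/2}\{J_n^{-1/2}B_n+O(n^{-\infty})\},$$
where $J_n^{-1/2}B_n$ is standard normal and independent of $x$. It suffices to show that $e^{-M_n}J_n\Rightarrow V$ and that $V$ is positive definite. We split the walk at its maximum, as is done for branching processes in a random environment [1].

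Let $\tau$ be the time at which $R_0,\dots,R_n$ is largest. By Lemma 5, $\min(\tau,n-\tau)\to\infty$ in probability. Given $\tau=k$, the sequences $(\varepsilon_k,\dots,\varepsilon_1)$ and $(\varepsilon_{k+1},\dots,\varepsilon_n)$ are independent. They are conditioned to have positive and negative partial sums of $b'A\varepsilon$, respectively. Hence the finite-dimensional laws of $(\varepsilon_{\tau+l})_l$ converge to those of $(\varepsilon_l^*)_l$.

Let $P^{(k)}$ denote probability given $R_1,\dots,R_k>0$. By Lemma 5 and the Markov property, an event $E\in\mathcal F_l$ with $l\le k$ satisfies
$$P^{(k)}(E)\le C\Big(\frac k{k-l+1}\Big)^{1/2}\,\mathbb E\big[(1+R_l)\,;\,E,\ R_1,\dots,R_l>0\big].$$
Take $E=\{R_l\le l^{1/8}\}\cup\{|\varepsilon_l|>l^{1/16}\}$. By Lemma 5 and the moment assumption, the expectation is at most $Cl^{-9/8}$. The sum of these probabilities over $L\le l\le k$ is at most $CL^{-1/8}$, uniformly in $k$. The same holds for the negative walk.

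Given $\delta>0$, there is therefore a constant $K$ such that, with probability at least $1-\delta$ for all large $n$,
$$R_{\tau+l}-R_\tau\le K-|l|^{1/8},\qquad|\varepsilon_{\tau+l}|\le K(1+|l|)^{1/16}$$
whenever $1\le\tau+l\le n$. The limit sequence satisfies the corresponding bounds.

On this event, (14) gives $\Lambda_{\tau+l}\le CK(1+|l|)^{1/16}$. So the series defining each increment of $x$ has uniformly small tails. Moreover the terms $(\mu_{\tau+l}/\mu_\tau)(1+|x_{\tau+l}-x_\tau|^2)$ are dominated by a fixed summable sequence. Thus $e^{-M_n}J_n$ and $V$ are uniformly approximated on this event by the same continuous function of finitely many innovations. This proves the convergence and the finiteness of $V$.

The vector $(\varepsilon_1^*,\dots,\varepsilon_m^*)$ has a density and is independent of the earlier $\varepsilon_l^*$. Since $A_0$ is invertible, $x_0^*,\dots,x_m^*$ are almost surely affinely independent. Hence $V$ is positive definite. ∎

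*Proof. (Theorem 2)* By (8) and (11) it suffices to prove that $\limsup Q_n/(2\log n)$ is at most $\gamma$ for every $q$ and at least $\gamma$ for $q=1$. Here we use that $D_n(\alpha)$ increases with $\alpha$. Condition on a path $x$ satisfying Lemma 1(iii).

Divide $[2^k,2^{k+1})$ into runs of consecutive indices on which $\log\det J_n$ varies by at most $\delta$. By (6), at most $2^{k(H+\delta)}$ runs are needed for large $k$, and $2^k$ runs always suffice. On a run ending at $n'$ we have $J_{n'}\le e^\delta J_n$, and so $Q_n\le e^\delta|J_{n'}^{-1/2}B_n|^2$. Lévy's inequality gives
$$P\Big(\max_{2^k\le n<2^{k+1}}Q_n>y\ \Big|\ x\Big)\le2\cdot2^{k(\gamma+\delta)}P(\chi_q^2>e^{-\delta}y).$$
Take $y=2\kappa k\log2$ with $\kappa>\gamma$. For small $\delta$ the bounds are summable, which proves the upper bound.

Let $q=1$. By (6), for large $N$ we have $\max_{p<n\le N}\Delta_n\le 3N^{H-\gamma+\delta}$ and $\sum_{p<n\le N}\Delta_n\ge N^{H-\delta}$. Hence $F(N,k)\ge F(N,1)\ge N^{\gamma-3\delta}$. For $c_n=\kappa\log n$ we have $\log N_k\sim k/\kappa$. So (13) diverges whenever $0<\kappa<\gamma$, and Lemma 4 gives the lower bound. ∎

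*Proof. (Theorem 3)* Wrong models are eventually excluded by (10). If $c_n$ is bounded, then (3) diverges and Theorem 2 gives overfitting infinitely often. So assume $c_n\to\infty$, and put $\psi(k)=k^{-1/2}e^{-k}\log k$.

Grouping terms by the integer part of $c_n$ shows that (3) holds if and only if $\sum\psi(k)(\sqrt{N_k}-\sqrt{N_{k-1}})<\infty$. Since $\sum_{k\ge i}\psi(k)\le C\psi(i)$ for $i\geq2$, this is equivalent to
$$\sum_k\psi(k)\sqrt{N_k}<\infty. \tag{18}$$

Suppose (18) holds, and let $j\notin\alpha_0$. By Lemma 6(i), the series (13) has finite expectation, so it converges almost surely. Lemma 4 with $s=-1$ and (11) give $D_n(\alpha_0\cup\{j\})<c_n$ for large $n$.

Also, $\psi(k)\sqrt{N_k}\to0$ implies $\liminf c_n/\log n\ge\frac12$. A model with two or more redundant regressors thus pays an extra penalty of at least $(1-o(1))\log n$. By Theorem 2 it gains at most $(\frac12+o(1))\log n$. Hence $\alpha_0$ is eventually selected.

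Suppose (18) fails. The series still diverges when restricted to those $k$ with $N_k\ge k$. We show that (13) diverges almost surely, using the argument of Jeulin's lemma [13].

If it does not, there is an event $E$ of probability $2\delta>0$ on which (13) is at most a constant $K$. By Lemma 6(ii),
$$\mathbb E[F(N_k,k);E]\ge\delta\delta'\sqrt{N_k}\log k$$
for all large $k$ with $N_k\ge k$. Summing over these $k$ gives $K\ge\delta\delta'\sum\psi(k)\sqrt{N_k}=\infty$, a contradiction.

Lemma 4 with $s=1$ and (11) now give $D_n(\alpha_0\cup\{j\})>c_n$ infinitely often. At all sufficiently late such times the criterion overfits. ∎

*Proof. (Theorem 4)* Part (i) follows from (10) and Theorem 2.

For (ii), note that $\gamma<\frac12$ if $d<1$ and $\gamma>\frac12$ if $d>1$, so (i) applies in both cases. If $d=1$, the terms of (3) for BIC are of order $\log\log n/(n\sqrt{\log n})$, and the series diverges. Consistency in probability follows from (10) and the chi-square limit in Theorem 1.

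For (iii), let $\alpha$ be correct. By (8) and (6), the ratios of fitted to true means tend to one uniformly in $t\le n$. Hence
$$\log\det\hat I_n(\alpha)=(|\alpha|+1+o(1))M_n .$$
The second term of (2) and $D_n(\alpha)$ are both $O(\log n)=o(M_n)$. So $\alpha_0$ eventually beats every other correct model.

Let $\alpha$ be wrong. Pad $\hat\beta_n(\alpha)$ with zeros and put $\theta=\hat\beta_n(\alpha)-\beta_0$, which is bounded away from zero. The fitted means are at least $\mu_te^{-|z_t||\theta|}$, so by (6) the penalty (2) is at least $-n^C|\theta|$. The penalty of $\alpha_0$ is at most $n^C$. The loss of likelihood in (10) exceeds the sum of these two magnitudes for large $n$. ∎

## 5. Discussion

The cycles in Lemma 6 explain the test (3). By time $n$, about $\sqrt n\log c_n$ observations have changed the relevant information by a fraction $1/c_n$ or more. Each gives a fresh chance, of order $c_n^{-1/2}e^{-c_n}$, to overfit. BIC does not charge quite enough for that many chances. SCC measures complexity by the information actually acquired, and so charges about $M_n/2$ per parameter.

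Theorems 1(i), 2, 4(i) and 4(iii) use the regressor path only through Lemma 1(iii). If $d\le1$ and a linear drift with a positive effect on $\eta_t$ is added, that lemma holds with $H=\gamma=1$. The critical penalty is then $\log n$, twice that of BIC.

Qian [21] also raises the question of over-dispersion. Suppose $y_t$ is negative binomial with mean $\mu_t$ and variance $\phi\mu_t$ for a fixed $\phi>1$. It is then the value at time $\mu_t$ of a compound Poisson process with finite third moment. The $L^1$ Berry–Esseen bound [10] gives (7), with $\sqrt{\phi\mu_t}$ in place of $\sqrt{\mu_t}$ and another constant. The same proofs show that criteria based on the Poisson likelihood have critical penalty $\phi\gamma\log n$.

Three cases are not covered. The first is feedback from the counts to later regressors, which invalidates Lemma 3; consistency of estimation under such designs is studied in [6]. The second is $A'b=0$, where the trends of highest order cancel in the predictor. The third is the exact boundary test for $d\ne1$.

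## Appendix

*Proof. (Lemma 1)* (i) We may assume $\delta\le1$. The vector $x_{s+1}-A_0\varepsilon_{s+1}$ is $\mathcal F_s$-measurable, and $A_0\varepsilon_{s+1}$ has a bounded density. So the first probability is at most $C\delta K^{m-1}+P(|\varepsilon_1|>K)$ for every $K\geq1$. Take $K=\delta^{-1/(2m)}$.

Next, $|\det\Gamma_s|$ is the product over $i\le m$ of the distances from $x_{s+i}$ to the affine hull of $x_s,\dots,x_{s+i-1}$. That hull lies in an $\mathcal F_{s+i-1}$-measurable hyperplane. The second bound follows from the first by a union bound.

(ii) Write $z=\sum_{i=0}^m\lambda_iz_{s+i}$, where $(\lambda_1,\dots,\lambda_m)'=\Gamma_s^{-1}(v-x_s)$ and $\lambda_0=1-\sum_{i\ge1}\lambda_i$. By the Cauchy–Schwarz inequality,
$$(z'\theta)^2\le\theta'I_n\theta\sum_i\lambda_i^2/\mu_{s+i}$$
for every $\theta$. This gives (5).

(iii) By (C.2) and the Marcinkiewicz–Zygmund inequality, for every $r$ and $\delta>0$,
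$$\|x_t\|_r=O(t^H),\qquad\|x_t-x_{t-1}\|_r=O(t^{H-\gamma+\delta/2}).$$
The Borel–Cantelli lemma gives the first two bounds in (6), and also $\limsup\log M_n/\log n\le H$.

For the lower limit, put $t_k=(k!)^2$. Write $b'x_{t_k}=\zeta_k+\zeta_k'$, where $\zeta_k$ collects the innovations with indices in $(t_{k-1},t_k]$. We have $\operatorname{Var}\zeta_k'=O(k^{-2}t_k^{2H})$, so $\zeta_k'=o(t_k^H)$ almost surely.

The $\zeta_k$ are independent. By Lindeberg's theorem and $A'b\ne0$, the ratio $\zeta_k/t_k^H$ has a nondegenerate centred normal limit. Thus $P(\zeta_k>ct_k^H)\ge\frac13$ for some $c>0$ and all large $k$. By the Borel–Cantelli lemma, for every large $k$ some $i\in[k-\sqrt k,k]$ has $\zeta_i>ct_i^H$. Since $\log t_i\sim\log t_{k+1}$ for such $i$, we get $\liminf\log M_n/\log n\ge H$.

By (4) and the Borel–Cantelli lemma, $\max_{1\leq s\le n}\|\Gamma_s^{-1}\|\le n^C$ for large $n$. Choose a block $\{s,\dots,s+m\}\subset[1,n]$ containing a time at which $\eta_t=M_n$. Apply (5) with $v$ equal to zero and to each coordinate vector. This gives
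$$\log\lambda_{\min}(I_n)\ge M_n-m\max_{1<t\le n}|\eta_t-\eta_{t-1}|-C\log n .$$
The trace gives $\log\lambda_{\max}(I_n)\le M_n+C\log n$. Since $\delta$ is arbitrary, the last bound in (6) follows. ∎

*Proof. (Lemma 4)* Starting from a given index, repeatedly select the first index at which $a_n$ has increased by at least $1/k$ since the previous selection. Between consecutive selections, the sum of $\min(1,k\Delta_n)$ lies in $[1,2]$. An incomplete final stretch contributes less than one.

*Convergence.* The selection shows that $\{a_n:p\le n\le N_k\}$ is covered by at most $F(N_k,k)+1$ intervals of length $1/k$. By the reflection principle, $X^2$ exceeds $2k+s$ on one such interval with probability at most
$$4\bar\Phi\big(\sqrt{(2k+s)e^{-1/k}}\big)\le Ck^{-1/2}e^{-k}$$
for large $k$. Apply the Borel–Cantelli lemma.

*Divergence.* Let $F_k=F(N_k,k)-F(N_{k-1},k)$. Then $F(N_k,k)\le C+\sum_{i\le k}(k/i)F_i$. Interchanging the sums shows that $\sum k^{-1/2}e^{-k}F_k=\infty$.

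Put $a^0=a_{N_{k-1}}$. Run the selection from $N_{k-1}$ to $N_k$ and discard the first $k^2$ selected points. This leaves a $1/k$-separated set
$$\mathcal P_k\subset\{a_n:N_{k-1}<n\le N_k\}\cap[a^0+k,\infty),\qquad|\mathcal P_k|\ge F_k/2-k^2-1 .$$
Let $u=\sqrt{2k+3+|s|}$, and let $\Xi_k$ be the number of $a\in\mathcal P_k$ with $X(a)>u$. Then $\sum E\Xi_k=\infty$.

Two values of $X$ at distance $g$ have correlation $r=e^{-g/2}$. If $g\le1$, considering their sum shows that both exceed $u$ with probability at most
$$\bar\Phi\big(u\sqrt{2/(1+r)}\big)\le\bar\Phi(u)e^{-u^2g/12}.$$
If $g>1$, Plackett's identity gives this probability as
$$\bar\Phi(u)^2+\frac1{2\pi}\int_0^r\frac{e^{-u^2/(1+v)}}{\sqrt{1-v^2}}\,dv\le\bar\Phi(u)^2+e^{-g/2}e^{-0.6u^2}.$$
Summing over the separated set yields $E\Xi_k^2\le(E\Xi_k)^2+CE\Xi_k$. Hence $P(\Xi_k>0)\ge E\Xi_k/(E\Xi_k+C)$, and $\sum P(\Xi_k>0)=\infty$.

Put $\tilde X_k(a)=e^{-a/2}\{W(e^a)-W(e^{a^0})\}$ for $a\in\mathcal P_k$. These families are independent for different $k$. Moreover
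$$|X(a)-\tilde X_k(a)|\le e^{-k/2}|X(a^0)|\le1/k$$
outside events of summable probability. By the second Borel–Cantelli lemma, $\max_{\mathcal P_k}\tilde X_k>u-1/k$ infinitely often. Therefore $\max_{\mathcal P_k}X>u-2/k$ infinitely often. For large $k$ and $n\le N_k$ we have $(u-2/k)^2\ge2(k+1)+s>2c_n+s$, which proves the lemma. ∎
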